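# Memory Capacity of Recurrent Kernel Machines at Finite Precision: A Cubic Law and an Optimum at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermans and Schrauwen showed that a recurrent kernel machine with $N$ support vectors has memory capacity $N$, provided that the kernel is linearized and evaluated exactly. We remove both provisos. We treat unbiased networks of odd sigmoid units with a nonzero cubic term, which include the arcsine kernel. Inputs are i.i.d. symmetric scalars with finite moments, and each kernel value carries noise of size $\eta$. Let $N$ and $N/\eta^2$ grow, and draw the support vectors from the input distribution. The best expected capacity over all spectral radii and input scalings is then asymptotic to the root $M$ of $\eta^2M^3=\Omega(N-M)$, with an explicit constant $\Omega$. Other support vectors gain at most a constant factor. If the spectral radius may not exceed 1, the cube becomes a fourth power. When $N\eta$ is bounded away from zero, every asymptotically optimal tuning has spectral radius above 1 and lies on the edge of chaos to leading order.

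## 1 Introduction

A reservoir computes with the traces that past inputs leave in its state. The standard measure of these traces is the memory capacity, the number of past samples that a linear readout can reconstruct. It never exceeds the number of observed nodes (Jaeger, 2002; Dambre, Verstraeten, Schrauwen, & Massar, 2012).

Hermans and Schrauwen (2012) replaced the echo state network (ESN) by an infinite one, represented by a recursive kernel. Convergence of wide networks to such kernels was later studied by Yang (2019) and by Dong, Ohana, Rafayelyan, and Krzakala (2020). Hermans and Schrauwen proved two facts about the recursive arcsine kernel. Without input, it is stable for spectral radius $\rho<1$. In the linear approximation, a machine with $N$ support vectors has capacity $M=N$. The second result needs an infinitesimal input and exact arithmetic. At finite precision the input has to be strong enough to be seen, and it then engages the nonlinearity, which erases memory.

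Parts of this conflict are understood. Noise limits the memory of linear networks (White, Lee, & Sompolinsky, 2004) and of networks with a bounded dynamic range (Ganguli, Huh, & Sompolinsky, 2008). The capacity of a nonlinear network depends strongly on the input scale (Ballarin, Grigoryeva, & Ortega, 2025).

The closest work uses mean-field calculations to test the idea that reservoirs are best run at the edge of chaos (Bertschinger & Natschläger, 2004). Toyoizumi and Abbott (2011) found that, for odd activations and weak signals, memory lifetime falls off more slowly above $\rho=1$ than below it. The same asymmetry drives our result. Schuecker, Goedeke, and Helias (2018) and Haruna and Nakajima (2019) fixed the input strength, read out few neurons, and found an optimum between $\rho=1$ and the edge of chaos. Takasu and Aoyagi (2025) derived the memory function for larger readouts under a weak signal. These calculations lead to an effective linear network (see also Clark, 2026), but they give no error bound that is uniform in the parameters. For recursive kernels, Dong, Börve, Rafayelyan, and Unser (2022) located the edge of chaos for inputs of constant norm. To our knowledge, the optimal capacity of a nonlinear kernel machine at finite precision has not been determined.

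In this letter we determine it, for unbiased odd sigmoid networks and symmetric i.i.d. inputs as specified in section 2.1. With noise $\eta$ on each kernel value and support vectors drawn from the input distribution, the optimal expected capacity is asymptotic, as $N$ and $N/\eta^2$ grow, to the root of

$$\eta^2M^3=\Omega_3\,(N-M). \tag{1.1}$$

For the arcsine kernel, $\Omega_3\approx0.0640$. The value $M\sim N$ therefore survives exactly when $\eta=o(1/N)$. At fixed precision the capacity grows like $N^{1/3}$, and like $N^{1/4}$ if $\rho\le1$ is imposed. In the noise-limited regime the optimum lies on the edge of chaos to leading order.

Section 2 defines the kernels. Section 3 shows that they forget their initial value at every spectral radius. Section 4 proves a linear approximation that is uniform in the spectral radius. Section 5 states and proves the capacity laws, and section 6 concludes.

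## 2 Infinite Echo State Networks and Recursive Kernels

**2.1 Definition.** Two assumptions hold throughout.

- The activation $\phi$ is odd, bounded, nondecreasing, and concave on $[0,\infty)$. It has bounded derivatives of every order, and $\phi(h)=h-\beta h^3+O(h^5)$ with $\beta>0$.
- The input $x=(x_t)_{t\le0}$ consists of i.i.d. symmetric scalars with variance 1 and finite moments of every order.

There is no bias. Positive constants $c,C$ depend only on $\phi$ and the input law, and $C_p$ depends also on $p$. We write $\|\cdot\|_p$ for the $L^p$ norm, $\sim$ for a ratio tending to 1, and $\asymp$ for equality up to constant factors.

The parameters are the spectral radius $\rho>0$ and the input scaling $a>0$. Let $g$ be a standard gaussian and put $F(u)=\mathbb E\,\phi(\sqrt u\,g)^2$. The variances of a neuron before and after the activation obey

$$v_t=\rho^2q_{t-1}+a^2x_t^2,\qquad q_t=F(v_t). \tag{2.1}$$

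A tilde marks the corresponding quantities for a second series $z$. The recursive kernel is

$$\kappa_t=\mathbb E\,\phi(H)\phi(\tilde H), \tag{2.2}$$

where $H,\tilde H$ are jointly gaussian and centered, with variances $v_t,\tilde v_t$ and covariance $\rho^2\kappa_{t-1}+a^2x_tz_t$.

Start from $q_{-\tau}=\tilde q_{-\tau}=\kappa_{-\tau}=0$, and call the value at time 0 the depth-$\tau$ kernel $\kappa^\tau(x,z)$. It is positive semidefinite and odd in $x$. The variances increase with $\tau$ to finite limits. Unless stated otherwise, $v_t,q_t,\tilde v_t,\tilde q_t$ denote these limits. We write $\kappa^{[K]}$ for the result of running equation 2.2 with the limiting variances, from $\kappa_{-K}=0$.

**2.2 Examples.** The activation $\phi(h)=\operatorname{erf}(\sqrt\pi h/2)$ has $\beta=\pi/12$. It gives the recursive arcsine kernel of Hermans and Schrauwen (2012), with $\rho=2\sigma/\sqrt\pi$ and $a=2\sigma_i/\sqrt\pi$ in their notation. The hyperbolic tangent has $\beta=1/3$. Gaussian, centered uniform, and symmetric binary inputs are all allowed.

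**2.3 Normalized Form.** Let $h_n(u)$ be the orthonormal Hermite coefficients of $\phi(\sqrt u\,g)/\sqrt{F(u)}$. Only odd $n$ occur, and $\sum_nh_n(u)^2=1$. Set

$$A_t=\frac{a x_t}{\sqrt{v_t}},\qquad B_t=\rho\sqrt{\frac{q_{t-1}}{v_t}},\qquad R_t=\frac{\kappa_t}{\sqrt{q_t\tilde q_t}},$$

so that $A_t^2+B_t^2=1$. A ratio with zero denominator is read as 0, and we put $h_n(0)=1_{\{n=1\}}$. Mehler's formula, used for compositional kernels by Daniely, Frostig, and Singer (2016), turns equation 2.2 into

$$R_t=G_t(s_t),\qquad s_t=A_t\tilde A_t+B_t\tilde B_tR_{t-1},\qquad G_t(s)=\sum_nh_n(v_t)h_n(\tilde v_t)s^n. \tag{2.3}$$

The absolute values of the coefficients of $G_t$ sum to at most 1.

Let $\nu(u)=1-h_1(u)^2$ be the nonlinear share of the output variance. The function $F$ is increasing, $F(u)/u$ is decreasing, and

$$F(u)=u-6\beta u^2+O(u^3),\qquad \frac1{1+Cu}\le\frac{F(u)}u\le\frac1{1+cu}, \tag{2.4}$$

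$$\nu(u)=6\beta^2u^2+O(u^3),\qquad c\min(1,u^2)\le\nu(u)\le1-c,\qquad |u\nu'(u)|\le C\nu(u). \tag{2.5}$$

The expansions follow from Taylor's formula and $\mathbb E(g^3-3g)^2=6$. The bounds in equation 2.4 hold because $1/F(u)-1/u$ is positive and continuous, with positive finite limits at 0 and $\infty$.

For equation 2.5, note that $h_1(u)^2=u(\mathbb E\phi'(\sqrt ug))^2/F(u)$ is smooth on $[0,\infty)$, which settles small $u$. Moreover, $0<\nu(u)<1$ for $u>0$, and $\nu(u)\to1-2/\pi$ at infinity. Finally, $0\le h\phi'(h)\le\phi(h)$ for $h\ge0$. This bounds the derivatives of $\log F(u)$ and $\log\mathbb E[g\phi(\sqrt ug)]$ with respect to $\log u$, and hence bounds $u\nu'(u)$.

**2.4 The Operating Point.** Let $v$ be the unique positive solution of $v=\rho^2F(v)+a^2$, and define

$$q=F(v),\quad \theta=\frac{a^2}{v},\quad \nu=\nu(v),\quad e^{-\epsilon}=(1-\theta)(1-\nu),\quad \mu=q\theta(1-\nu). \tag{2.6}$$

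At each step, new input takes a share $\theta$ of the variance and the nonlinearity takes a share $\nu$. The total loss rate is $\epsilon\ge\theta+\nu$. For $\theta\le1/2$ we have $\epsilon\asymp\theta+\nu$, and in particular $\epsilon\le C$. Every pair $(v,\theta)\in(0,\infty)\times(0,1)$ occurs, with

$$a^2=\theta v,\qquad \rho^2=(1-\theta)v/F(v). \tag{2.7}$$

We optimize over two parameter sets, indexed by the exponent $d$ that they will produce:

$$\mathcal P_3=\{\rho>0,\ a>0\},\qquad \mathcal P_4=\{0<\rho\le1,\ a>0\}.$$

Put $J_3=2/(81\beta^2)$ and $J_4=1/(36\beta^2)$.

**Lemma 1.** *On $\mathcal P_d$ we have $q\le C\epsilon^{(d-2)/2}$ and $\mu^2\le C\epsilon^d$. On $\mathcal P_4$ we also have $q\le C\theta$. As $\epsilon\to0$ in $\mathcal P_d$,*

$$\mu^2/\epsilon^d\le J_d+o(1).$$

*For $d=3$, the ratio tends to $J_3$ if and only if $\theta/\nu\to2$. For $d=4$, it tends to $J_4$ when $\rho=1$ and $v\to0$.*

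*Proof.* Equations 2.4 and 2.5 give $q\asymp\min(1,v)$ and $q^2\le C\nu$. If $\rho\le1$, then $\theta\ge1-F(v)/v\ge cq$. Together with $\mu\le q\theta$, these prove the first claims.

If $\epsilon\to0$, then $v\to0$, $q^2\sim\nu/(6\beta^2)$, and $\epsilon\sim\theta+\nu$. Hence

$$\frac{\mu^2}{\epsilon^3}\sim\frac{\nu\theta^2}{6\beta^2(\theta+\nu)^3}.$$

The ratio $\nu\theta^2/(\theta+\nu)^3$ has maximum $4/27$, attained only at $\theta=2\nu$.

For $\rho\le1$, we have $\theta\ge1-F(v)/v\sim6\beta v$, so $\mu^2/\epsilon^4\le q^2/\theta^2\le J_4+o(1)$. At $\rho=1$ we have $\epsilon\sim\theta\sim6\beta v$, which gives equality in the limit. ∎

## 3 Stability Analysis at Every Spectral Radius

**3.1 Stability of the Variances.** We use an inequality of Rio (2009). If $p\ge2$ and $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2. \tag{3.1}$$

**Lemma 2.** *For all parameters and all $p\ge2$,*

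$$\|v_t/v-1\|_p\le C_p\sqrt\theta,\qquad \|q_t\|_p\le C_pq,\qquad \|A_t^2\|_p\le C_p\theta .$$

*For every fixed $z$ and every $K$, the recursion defining $\kappa^{[K]}$ satisfies $\|R_t\|_p\le\|s_t\|_p\le C_p\sqrt\theta$.*

*Proof.* The monotonicity of $F$ and of $F(u)/u$ gives $\rho^2|F(u)-F(v)|\le(1-\theta)|u-v|$. Put $e_t=v_t/v-1$. At finite depth, equations 2.1 and 3.1 give

$$\|e_t\|_p^2\le(1-\theta)^2\|e_{t-1}\|_p^2+(p-1)\theta^2\|x_t^2-1\|_p^2 .$$

Iterating and letting the depth grow proves the first bound. The next two follow from $q_t\le q\max(1,v_t/v)$ and $A_t^2\le2\theta x_t^2+1_{\{|e_t|>1/2\}}$.

Now condition on all the moduli $|x_t|$. The signs can be taken independent and uniform, so equation 3.1 applies to the two terms of $s_t$. Since $|R_t|\le|s_t|$, iteration gives

$$\mathbb E\big[|s_t|^p\,\big|\,\text{moduli}\big]^{2/p}\le(p-1)\sum_{k\ge0}w_kA_{t-k}^2,\qquad w_k=\tilde A_{t-k}^2\prod_{j<k}\tilde B_{t-j}^2 .$$

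The weights $w_k$ depend only on $z$ and sum to at most 1. Taking the $L^{p/2}$ norm completes the proof. ∎

**3.2 Stability of the Kernel.** For large $\rho$, the map in equation 2.3 need not contract, so a fixed-point argument is unavailable. We use the random signs of the input instead. The idea of reading the coefficients of a composed kernel as probabilities comes from the branching-process description of Liang and Tran-Bach (2022).

**Theorem 1.** *For all $\rho,a>0$ and every fixed series $z$, the kernel $\kappa^\tau(\cdot,z)$ converges in $L^2$ to a limit $\kappa(\cdot,z)$ as $\tau\to\infty$. The distance from this limit to $\kappa^{[K]}(\cdot,z)$ decays exponentially in $K$, at a rate depending on $\rho$ and $a$. Uniformly in the parameters, for every $p\ge2$,*

$$\|\kappa(\cdot,z)-\kappa^{[K]}(\cdot,z)\|_2^2\le C_p\,q\,\tilde q_0\,(1+\theta K)^{-p}. \tag{3.2}$$

*Proof.* Work first at a finite depth $\tau\ge K$. Condition on all moduli and on the inputs up to time $-K$. What remains random is the vector $\omega$ of the last $K$ signs. Equation 2.3 takes the form

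$$R_t=G_t(\alpha_t\omega_t+b_tR_{t-1}),\qquad b_t=B_t\tilde B_t,\qquad |\alpha_t|+b_t\le1 .$$

Thus $R_0$ is a power series in $\omega$ and $\xi=R_{-K}$, and its coefficients have total absolute value at most 1. Put $D(\omega)=R_0(\omega,\xi)-R_0(\omega,0)$. Its Walsh coefficients $\hat D(I)=\mathbb E_\omega[D\prod_{t\in I}\omega_t]$ satisfy $\sum_I|\hat D(I)|\le1$. We claim that

$$|\hat D(I)|\le\prod_{t=-K+1}^0\max(b_t,1/2). \tag{3.3}$$

For a power series $P(\xi)=\sum P_n\xi^n$, let $|P|_*=\sum_{n\ge1}|P_n|$. We have $\hat D(I)=P(\xi)-P(0)$, where $P$ is obtained from the identity by applying the operators

$$P\longmapsto\mathbb E_{\omega_t}\big[\omega_t^{e}\,P(G_t(\alpha_t\omega_t+b_t\xi))\big],\qquad e=1_{\{t\in I\}},$$

for $t=0,-1,\dots,-K+1$. Composition with $G_t$ does not increase $|P|_*$. For a monomial of degree $n\ge1$, dropping the index $t$,

$$\big|\mathbb E_\omega[\omega^e(\alpha\omega+b\xi)^n]\big|_*\le\sum_{j<n,\ j\equiv e\ (\mathrm{mod}\ 2)}\binom nj(1-b)^jb^{n-j}.$$

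If $j=n$ were allowed, the sum would equal $\frac12\big(1+(-1)^e(2b-1)^n\big)$. For $b\ge1/2$, this is at most $b$. For $b<1/2$, it exceeds $1/2$ only when $e\equiv n$. The excess $\frac12(1-2b)^n$ is then smaller than the omitted term $(1-b)^n$. This proves equation 3.3.

By Parseval's identity, $\mathbb E_\omega D^2$ is also bounded by the product in equation 3.3. The quantities $q_t,\tilde q_t,B_t$ increase with the depth. In terms of their limits, $\max(b_t,1/2)\le e^{-A_t^2/2}$. Resetting $\kappa_{-K}$ to zero therefore changes $\kappa^\tau$ by at most

$$\tilde q_0\;\mathbb E\Big[q_0\exp\Big(-\tfrac12\sum_{j<K}A_{-j}^2\Big)\Big] \tag{3.4}$$

in mean square.

The variables $A_t^2$ dominate the i.i.d. variables $a^2x_t^2/(\rho^2\|\phi\|_\infty^2+a^2x_t^2)$, so expression 3.4 decays exponentially. For fixed $K$, the reset kernel converges boundedly to $\kappa^{[K]}$ as $\tau\to\infty$. Hence $\kappa^\tau$ is Cauchy in $L^2$, and expression 3.4 bounds the left side of equation 3.2.

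For the uniform estimate, let $\bar x$ and $\bar v$ be the averages of $|x_t|$ and $v_t/v$ over the last $K$ times. The Cauchy–Schwarz inequality gives $\sum_{j<K}A_{-j}^2\ge\theta K\bar x^2/\bar v$. We have $\bar x\ge c$ outside an event of probability at most $e^{-cK}$, and $\bar v$ has bounded moments by lemma 2. Thus $\mathbb E\exp(-\sum_{j<K} A_{-j}^2)\le C_p(1+\theta K)^{-2p}$. Another application of Cauchy–Schwarz gives equation 3.2. ∎

**3.3 The Edge of Chaos.** Theorem 1 compares a random input with a fixed series. Chaos concerns two copies of the same input. At $z=x$ and $\kappa_{t-1}=q_{t-1}$, the derivative of $\kappa_t$ with respect to $\kappa_{t-1}$ is $\rho^2\mathbb E_g\phi'(\sqrt{v_t}g)^2$. This leads to the usual mean-field Lyapunov exponent (Molgedey, Schuchhardt, & Schuster, 1992; Massar & Massar, 2013),

$$\Lambda=\tfrac12\,\mathbb E\log\big(\rho^2\,\mathbb E_g\phi'(\sqrt{v_0}\,g)^2\big).$$

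The edge of chaos is the set of parameters with $\Lambda=0$.

**Lemma 3.** *If $\epsilon\to0$ with $\theta\asymp\nu$, then $\rho^2-1\sim6\beta v$ and $2\Lambda=2\nu-\theta+o(\epsilon)$.*

*Proof.* Here $\theta\asymp v^2$, so equations 2.4 and 2.7 give the first claim. The map $u\mapsto\rho^2F(u)$ then has a positive fixed point $v_*\sim v$, which attracts all positive values. Inputs with $|x_t|\ge1/2$ occur arbitrarily far in the past. Hence $v_t\ge v_*$ and $\rho^2q_t\ge v_*$ almost surely.

Let $\chi(u)=u\,\mathbb E\phi'(\sqrt ug)^2/F(u)=\sum_n nh_n(u)^2$. Then $1\le\chi(u)\le1+Cu$. Since $\operatorname{var}\phi'(\sqrt ug)=18\beta^2u^2+O(u^3)$, equation 2.5 gives $\chi(u)=1+12\beta^2u^2+O(u^3)$. By definition,

$$\rho^2\,\mathbb E_g\phi'(\sqrt{v_0}g)^2=\chi(v_0)\,B_0^2\,q_0/q_{-1}.$$

Stationarity gives $2\Lambda=\mathbb E\log\chi(v_0)+\mathbb E\log B_0^2$. By lemma 2, the first term is asymptotic to $12\beta^2v^2\sim2\nu$. The second equals

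$$-\mathbb E\log\Big(1+\theta x_0^2\,\frac{v}{\rho^2q_{-1}}\Big).$$

The fraction is bounded and tends to 1 in probability, so this term is asymptotic to $-\theta$. ∎

The condition $\theta=2\nu$ has now appeared twice. It maximizes the signal at a given loss rate in lemma 1, and it marks the edge of chaos in lemma 3.

## 4 Linear Approximation

In this section, $\theta$ is below a small constant $\theta_0$ that depends only on $\phi$ and the input law. The variance $v$ and the spectral radius may be arbitrarily large.

**4.1 Typical Histories.** Put $K_0=\lceil\theta^{-2}\rceil$. Let $\mathcal G$ be the event that, for all $0\le k\le K_0$,

$$|v_{-k}/v-1|\le\theta^{1/3},\qquad x_{-k}^2\le\theta^{-1/3},\qquad \Big|\sum_{j<k}(x_{-j}^2-1)\Big|\le\theta^{-1/4}\sqrt k .$$

Lemma 2, equation 3.1, Markov's inequality, and a union bound give $\mathbb P(\mathcal G^c)\le C_p\theta^p$ for every $p$.

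On $\mathcal G$, for $-K_0\le t\le0$, the quantities $q_t$, $\nu(v_t)$, $A_t$, and $\log B_t^2$ equal $q$, $\nu$, $\sqrt\theta x_t$, and $-\theta x_t^2$, respectively, up to factors $1+O(\theta^{1/3})$. Since $\theta^{3/4}\sqrt k\le\theta^{1/4}(1+\theta k)$, summation gives, for $k\le K_0$,

$$\sum_{j<k}\log B_{-j}^2=k\log(1-\theta)+O\big(\theta^{1/4}(1+\theta k)\big). \tag{4.1}$$

The linear gain over $k$ steps is therefore

$$Q_k:=\prod_{j<k}h_1(v_{-j})B_{-j}=\exp\Big(-\frac{\epsilon k}2+O\big(\theta^{1/4}(1+\epsilon k)\big)\Big). \tag{4.2}$$

**4.2 A Uniform Error Bound.** Define

$$\kappa^{\rm lin}(x,z)=\mu\sum_{k\ge0}e^{-\epsilon k}x_{-k}z_{-k}.$$

Its decay factor is $e^{-\epsilon}=\rho^2(\mathbb E\phi'(\sqrt vg))^2$. This is the effective gain of the mean-field calculations cited in section 1, and it replaces the factor $\rho^2$ obtained by linearizing at the origin.

**Theorem 2.** *Let $x,z$ be independent input histories and let $\theta\le\theta_0$. Then*

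$$\|\kappa-\kappa^{\rm lin}\|_2\le Cq\,\theta^{5/4}\epsilon^{-1/2}. \tag{4.3}$$

*In particular, $\|\kappa-\kappa^{\rm lin}\|_2^2\le C\theta^{d-1/2}$ for such parameters in $\mathcal P_d$.*

*Proof.* By theorem 1, replacing $\kappa$ by $\kappa^{[K_0]}$ costs $O(q\theta^2)$. Truncating $\kappa^{\rm lin}$ at $K_0$ costs no more. The $L^4$ norms of the two truncated kernels are $O(q)$, by lemma 2 and equation 3.1. At a further cost $O(q\theta^2)$, we may therefore restrict to $\mathcal G\cap\tilde{\mathcal G}$. This event depends only on the moduli.

Write $R_t=h_1(v_t)h_1(\tilde v_t)s_t+\Delta_t$. The Cauchy–Schwarz inequality gives $|\Delta_t|\le\sqrt{\nu(v_t)\nu(\tilde v_t)}\,|s_t|^3$. Unrolling the recursion,

$$\kappa^{[K_0]}=\sum_{k<K_0}U_k\tilde U_k+\sqrt{q_0\tilde q_0}\sum_{k<K_0}Q_k\tilde Q_k\Delta_{-k},\qquad U_k=\sqrt{q_0}\,Q_kh_1(v_{-k})A_{-k}.$$

On our event, equation 4.2 gives $Q_k\tilde Q_k\le Ce^{-\epsilon k/2}$. By lemma 2 with $p=6$, the second term has norm at most $Cq\theta^{3/2}\nu/\epsilon\le Cq\theta^{3/2}$.

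Equation 4.2 also gives $U_k\tilde U_k=\mu(e^{-\epsilon k}+\delta_k)x_{-k}z_{-k}$, where $\delta_k$ depends only on the moduli and

$$|\delta_k|\le C\theta^{1/4}(1+\epsilon k)e^{-\epsilon k/2}.$$

Given the moduli, the products $x_{-k}z_{-k}$ are orthogonal. The mean square error of the first term is thus at most $C\mu^2\theta^{1/2}/\epsilon$. Since $\mu\le q\theta$ and $\epsilon\le C$, equation 4.3 follows.

The last assertion uses $q^2\le C\epsilon$ for $d=3$. For $d=4$, it uses $q\le C\theta$ and $\epsilon\ge\theta$. ∎

**4.3 Arbitrary Support Vectors.** A designed series $z$ need not be typical. For such series we prove a tail bound.

**Lemma 4.** *If $\theta\le\theta_0$, then for every fixed $z$ and every $K\ge1$,*

$$\|\kappa(\cdot,z)-\kappa^{[K]}(\cdot,z)\|_2^2\le Cq\theta\,(q+1/K)\,e^{-c\epsilon K}+C\theta^5 .$$

*Proof.* Theorem 1 settles $K\ge K_0$. For $K<K_0$, it lets us replace $\kappa$ by $\kappa^{[K_0]}$. By lemma 2, outside an event of probability $O(\theta^5)$, the event $\mathcal G$ holds and $|s_t|\le1/4$ throughout both recursions. For $|s|\le1/4$,

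$$|G_t'(s)|\le h_1(v_t)h_1(\tilde v_t)+\tfrac3{16}\sqrt{\nu(v_t)\nu(\tilde v_t)}\le1-\tfrac14\nu(v_t).$$

At time $-K$, the two normalized recursions differ by a variable of $L^2$ norm $O(\sqrt\theta)$. Each later step multiplies the difference by at most $B_t\tilde B_t(1-\nu(v_t)/4)$. By equation 4.1, the mean square difference of the kernels is at most

$$Cq\theta e^{-c\epsilon K}r_0+C\theta^5,\qquad\text{where } r_t=\tilde q_t\prod_{-K<j\le t}\tilde B_j^2 .$$

It remains to bound $r_0$, which we may assume positive. We have $r_t=\rho^2r_{t-1}F(\tilde v_t)/\tilde v_t$ and $\tilde v_t\ge\rho^2r_{t-1}$. Also, $\rho^2\le v/F(v)\le1+Cv$. Equation 2.4 gives

$$\frac1{r_t}\ge\frac1{(1+Cv)\,r_{t-1}}+c .$$

Hence $1/r_0\ge c\sum_{j<K}(1+Cv)^{-j}$. This implies $r_0\le C(\min(1,v)+1/K)\le C(q+1/K)$. ∎

## 5 Memory Capacity of Recurrent Kernel Machines

**5.1 Memory Function and Main Result.** A machine with support vectors $z^1,\dots,z^N$ observes

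$$Y_j=\kappa(x,z^j)+\eta\zeta_j,\qquad j=1,\dots,N.$$

The noise variables $\zeta_j$ have mean 0 and variance 1, and are independent of each other and of all the series. As in Hermans and Schrauwen (2012), $m(k)$ is the largest squared correlation between $x_{-k}$ and a linear combination of the $Y_j$, for the given support vectors. The capacity is $M=\sum_{k\ge0}m(k)$. Equivalently,

$$1-m(k)=\min_{\alpha\in\mathbb R^N}\Big\{\Big\|x_{-k}-\sum_j\alpha_j\kappa(\cdot,z^j)\Big\|_2^2+\eta^2|\alpha|^2\Big\}.$$

Thus $M$ is nonincreasing in $\eta$. Bessel's inequality gives $M\le N$.

The function $y^d/(e^y-1)$ has a unique maximizer $y_d>0$, which solves $y=d(1-e^{-y})$. Numerically, $y_3\approx2.821$ and $y_4\approx3.921$. Put

$$\Omega_d=\frac{J_d}{2^d}\,\frac{y_d^{\,d}}{e^{y_d}-1}.$$

For the arcsine kernel, $\Omega_3\approx0.0640$ and $\Omega_4\approx0.121$. Let $M_d$ be the unique root in $(0,N]$ of

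$$\eta^2M_d^{\,d}=\Omega_d\,(N-M_d). \tag{5.1}$$

**Theorem 3.** *Under the assumptions of section 2.1, let $N\to\infty$, and let $\eta=\eta_N\ge0$ satisfy $\eta^2/N\to0$. Let $d\in\{3,4\}$.*

*(a) If the support vectors are independent draws from the input distribution, then*

$$\sup_{(\rho,a)\in\mathcal P_d}\mathbb EM\sim M_d .$$

*(b) For large $N$, every $(\rho,a)\in\mathcal P_d$ and every choice of support vectors satisfy $M\le CM_d$.*

*(c) In the setting of (a), suppose that $\liminf N\eta>0$. Every sequence of parameters with $\mathbb EM\sim M_3$ satisfies*

$$\rho^2-1\sim\sqrt{\frac{y_3}{M_3}},\qquad a^2\sim\frac{(\rho^2-1)^3}{18\beta},\qquad \Lambda=o\Big(\frac1{M_3}\Big).$$

In part (c), the exponent $\Lambda$ is negligible over the whole length of the memory. Over the same time, the linearization at the origin grows by a factor that is exponential in $\sqrt{M_3}$.

**5.2 Reduction to the Linear Kernel.** Assume $\eta>0$, and put $L=(N/\eta^2)^{1/d}$. Then $L\to\infty$, and equation 5.1 gives $M_d\asymp\min(N,L)$.

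Regard $Y$ as the operator $\alpha\mapsto\sum_j\alpha_jY_j$. Its Gram matrix $S=Y^*Y$ satisfies $S\succeq\eta^2I$, and $\Pi=YS^{-1}Y^*$ is the projection onto its range. We have $m(k)=\|\Pi x_{-k}\|_2^2$.

The kernel $\kappa^{[K]}$ does not depend on the sign of $x_{-k}$ for $k\ge K$, so it is orthogonal to these inputs. Bessel's inequality gives

$$M\le K+\eta^{-2}\sum_{j=1}^N\|\kappa(\cdot,z^j)-\kappa^{[K]}(\cdot,z^j)\|_2^2 . \tag{5.2}$$

Take $K=\lceil L^{19/20}\rceil$ and apply equation 3.2 with a large $p$. For all support vectors, we obtain

$$M\le CL^{19/20}\qquad\text{if }\theta>L^{-9/10}. \tag{5.3}$$

Next, let the support vectors be random, and define $Y^{\rm lin},\Pi^{\rm lin},M^{\rm lin}$ from $\kappa^{\rm lin}$ with the same noise. Let $P$ be the projection onto the closed span of the $x_{-k}$. In Hilbert–Schmidt norm,

$$\sqrt M=\|P\Pi\|_{\rm HS}\le\|P\Pi^{\rm lin}\|_{\rm HS}+\|(I-\Pi^{\rm lin})YS^{-1/2}\|_{\rm HS}\le\sqrt{M^{\rm lin}}+\frac{\|Y-Y^{\rm lin}\|_{\rm HS}}{\eta}.$$

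The same bound holds with the two kernels exchanged. Write $\bar M=\mathbb EM^{\rm lin}$. By Minkowski's inequality and theorem 2, on $\mathcal P_d$,

$$\Big(\sqrt{\mathbb EM}-\sqrt{\bar M}\Big)^2\le CL^d\theta^{d-1/2}\le CL^{17/20}\qquad\text{if }\theta\le L^{-9/10}. \tag{5.4}$$

**5.3 Capacity of the Linear Kernel.** Put $\psi(u)=u/(1+u)$, $\mu_k=\mu e^{-\epsilon k}$, and $\Psi(t)=\sum_{k\ge0}\psi(t\mu_k^2)$. Comparison with an integral gives

$$0\le\Psi(t)-\frac{\log(1+t\mu^2)}{2\epsilon}\le1. \tag{5.5}$$

The next lemma uses the standard leave-one-out method for sample covariance matrices (Silverstein & Bai, 1995).

**Lemma 5.** *With $t=(N-\bar M)/\eta^2$,*

$$\Big(1-\frac{C\sqrt N}{N-\bar M}\Big)\Psi(t)\le\bar M\le\Psi(t+\eta^{-2}).$$

*Proof.* Let $f_k=\mu_k(z^1_{-k},\dots,z^N_{-k})^{\mathsf T}$. The Gram matrix is now $S=\eta^2I+\sum_kf_kf_k^{\mathsf T}$. Put $S_k=S-f_kf_k^{\mathsf T}$ and $u_k=f_k^{\mathsf T}S_k^{-1}f_k$. Then

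$$m(k)=f_k^{\mathsf T}S^{-1}f_k=\psi(u_k),\qquad M^{\rm lin}=N-\eta^2\operatorname{tr}S^{-1}.$$

In particular, $t=\mathbb E\operatorname{tr}S^{-1}>0$. Eigenvalue interlacing gives $0\le\operatorname{tr}S_k^{-1}-\operatorname{tr}S^{-1}\le\eta^{-2}$. Since $f_k$ is independent of $S_k$, we have $\mathbb Eu_k\le\mu_k^2(t+\eta^{-2})$. Jensen's inequality proves the upper bound.

Given $S_k$, the variance of $u_k$ is at most $C\mu_k^4\operatorname{tr}S_k^{-2}\le C\mu_k^4N/\eta^4$. Replacing one support vector changes $\eta^2\operatorname{tr}S_k^{-1}$ by at most 1, by interlacing with the principal submatrix that omits it. The Efron–Stein inequality thus bounds the variance of this trace by $N$. Together these estimates give $\mathbb E|u_k-t\mu_k^2|\le C\mu_k^2\sqrt N/\eta^2$. Now apply

$$|\psi(u)-\psi(w)|\le\psi(w)\,|u-w|/w$$

with $w=t\mu_k^2$, and sum over $k$. ∎

**5.4 Proof of Theorem 3.** For part (a), by passing to subsequences, we may assume that either $L=O(N)$ or $L/N\to\infty$. The second case includes $\eta=0$. We start with the first, in which $M_d\asymp L$ and $N-M_d\asymp N$.

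*Upper bound.* By equations 5.3 and 5.4, it suffices to bound $\bar M$ along parameter sequences for which $\theta\le L^{-9/10}$ and $\bar M/L$ stays away from 0. Put

$$t_+=(N-\bar M+1)/\eta^2\le2L^d,\qquad y=\log(1+t_+\mu^2).$$

Lemma 5 and equation 5.5 give $\bar M-1\le y/(2\epsilon)$. Lemma 1 gives $y\le\log(1+C(\epsilon L)^d)$. Hence $\epsilon L$ is bounded, and $\epsilon\to0$. Using lemma 1 again,

$$(\bar M-1)^d\le\Big(\frac y{2\epsilon}\Big)^d=\frac{y^d}{2^d(e^y-1)}\cdot\frac{\mu^2}{\epsilon^d}\cdot t_+\le(\Omega_d+o(1))\,\frac{N-\bar M+1}{\eta^2}. \tag{5.6}$$

Comparison with equation 5.1 yields $\bar M\le(1+o(1))M_d$.

*Lower bound.* Take $\theta=12\beta^2v^2$ if $d=3$, and $\rho=1$ if $d=4$. Along these curves, $\mu^2/\epsilon^d\to J_d$ as $v\to0$. Put $t_*=(N-M_d)/\eta^2$, which tends to infinity. By continuity, we can choose $v\to0$ so that $t_*\mu^2=e^{y_d}-1$. Then

$$\Psi(t_*)\ge\frac{y_d}{2\epsilon}\sim(\Omega_dt_*)^{1/d}=M_d .$$

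If $\bar M<M_d$, then $N-\bar M\asymp N$ and $t\ge t_*$, so lemma 5 gives $\bar M\ge(1-o(1))M_d$. This inequality is trivial otherwise. Since $\theta\le\epsilon=O(1/L)$, equation 5.4 transfers it to $\mathbb EM$.

*Very small noise.* If $L/N\to\infty$, then $M_d\sim N$, and the upper bound is $M\le N$. For the lower bound, increase the noise until $L/N$ equals a fixed number $\ell$. This cannot increase the capacity. By the case just proved, the optimal capacity divided by $N$ then tends to the root $u\in(0,1)$ of $u^d=\Omega_d\ell^d(1-u)$. This root tends to 1 as $\ell\to\infty$, which completes part (a).

*Part (b).* Since $M\le N$, we need only prove $M\le CL$ for $\eta>0$. By equation 5.3, we may assume $\theta\le L^{-9/10}$, so that $L^d\theta^5\le1$. Take $K=\lceil L\rceil$ in equation 5.2. Lemmas 1 and 4 give

$$M\le CL+CL^d\big(\epsilon^{d-1}+\epsilon^{d/2}/L\big)e^{-c\epsilon L}\le CL+CL^{d/2-1}\le CL .$$

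*Part (c).* The hypothesis means that $L=O(N)$ for $d=3$. If $\mathbb EM\sim M_3$, then equations 5.3 and 5.4 give $\bar M\sim M_3$. Consequently $t_+\sim M_3^3/\Omega_3$, and both inequalities in equation 5.6 are asymptotic equalities. This forces

$$y\to y_3,\qquad \mu^2/\epsilon^3\to J_3,\qquad \epsilon\sim y_3/(2M_3).$$

By lemma 1, $\theta/\nu\to2$. Hence $6\beta^2v^2\sim\nu\sim\epsilon/3$. Lemma 3 now gives $\Lambda=o(\epsilon)$ and $\rho^2-1\sim6\beta v\sim\sqrt{2\epsilon}$. Finally, $a^2=\theta v\sim12\beta^2v^3\sim(\rho^2-1)^3/(18\beta)$. ∎

**5.5 Reading the Whole Infinite Network.** We can also dispense with support vectors and allow any readout of the infinite ESN, with a ridge penalty $\lambda>0$ on its squared norm. Let $T$ be the integral operator of $\kappa$ with respect to the input law. It is positive semidefinite, being a Hilbert–Schmidt limit of such operators. The smallest penalized error for the target $x_{-k}$ is $1-m_\lambda(k)$, where

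$$m_\lambda(k)=\langle x_{-k},T(T+\lambda)^{-1}x_{-k}\rangle .$$

Put $M(\lambda)=\sum_{k\ge0} m_\lambda(k)$.

**Theorem 4.** *Under the assumptions of section 2.1, for $d\in\{3,4\}$ and $\lambda\to0$,*

$$\sup_{(\rho,a)\in\mathcal P_d}M(\lambda)\sim\Big(J_d\max_{y>0}\frac{y^d}{(e^y-1)^2}\Big)^{1/d}\lambda^{-2/d}.$$

*For $d=3$, every asymptotically optimal sequence eventually has $\rho>1$, and it satisfies $a^2\sim(\rho^2-1)^3/(18\beta)$ and $\Lambda=o(1/M(\lambda))$.*

*Proof.* Put $L=\lambda^{-2/d}$. We have

$$m_\lambda(k)\le\lambda^{-1}\langle x_{-k},Tx_{-k}\rangle\le\lambda^{-1}\|\kappa-\kappa^{[k]}\|_2 .$$

By theorem 1, whenever $\theta K\ge1$,

$$\sum_{k\ge K}m_\lambda(k)\le C_p\lambda^{-1}\theta^{-1}(\theta K)^{-p}. \tag{5.7}$$

If $\theta>L^{-9/10}$, the choice $K=\lceil L^{19/20}\rceil$ shows that $M(\lambda)=o(L)$.

Otherwise, take $K=\lceil\theta^{-11/10}\rceil$. The tail in equation 5.7 is then $o(1)$, and so is the tail for $\kappa^{\rm lin}$. By the resolvent identity, replacing $\kappa$ by $\kappa^{\rm lin}$ changes $T(T+\lambda)^{-1}$ by at most $\|\kappa-\kappa^{\rm lin}\|_2/\lambda$ in Hilbert–Schmidt norm. By theorem 2, the sum of the first $K$ terms changes by at most

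$$C\sqrt K\,\lambda^{-1}\theta^{d/2-1/4}\le CL^{d/2}\theta^{d/2-4/5}\le CL^{23/25}.$$

Uniformly over these parameters, it follows that

$$M(\lambda)=\sum_{k\ge0}\psi(\mu_k/\lambda)+o(L)=\frac y\epsilon+o(L),\qquad y=\log(1+\mu/\lambda).$$

Here

$$\Big(\frac y\epsilon\Big)^d=\frac{y^d}{(e^y-1)^2}\cdot\frac{\mu^2}{\epsilon^d}\cdot\lambda^{-2}. \tag{5.8}$$

If $y/(\epsilon L)$ stays away from 0, the bound $y\le\log(1+C(\epsilon L)^{d/2})$ forces $\epsilon\to0$. Lemma 1 then gives the upper bound.

The first factor in equation 5.8 has a unique maximizer, the positive root of $2y=d(1-e^{-y})$. On the curves used in section 5.4, we can choose $v\to0$ so that $y$ equals this root. Then $\theta=O(1/L)$, and the bound is attained asymptotically.

For $d=3$, optimality in equation 5.8 requires $y$ to tend to the maximizer and $\theta/\nu\to2$. Hence $\epsilon\asymp1/L$, and lemma 3 gives the remaining claims as before. ∎

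## 6 Conclusion

The equality between memory capacity and the number of support vectors is the high-precision end of a cubic law. Under the assumptions of section 2.1, that law gives the asymptotically optimal capacity of the nonlinear machine with support vectors drawn from the data. It also gives the optimal order for arbitrary support vectors.

At fixed precision, keeping the spectral radius at or below 1 lowers the capacity from order $N^{1/3}$ to order $N^{1/4}$. For a ridge readout of the whole network, the corresponding orders are $\lambda^{-2/3}$ and $\lambda^{-1/2}$. In both cases the best tuning loses twice as much memory to new input as to the nonlinearity. To leading order, this is also the condition for the edge of chaos.

We have not treated bias, correlated inputs, or weights estimated from a finite sample, and the sharp constant for designed support vectors remains open. All our statements concern the infinite network. It would be useful to know how many neurons a finite ESN needs to reproduce this optimum.
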